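# Solving Weak Minty Variational Inequalities without the Unbiasedness Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much oracle bias can be tolerated in stochastic variational inequalities (VIs) that have a weak Minty solution. Let $L$ be the Lipschitz constant, $D$ the initial distance to that solution, $\delta$ the bias and $\varepsilon$ the target residual. For small $\varepsilon$, the threshold is $\delta\asymp\varepsilon^2/(LD)$, with constants independent of the nonmonotonicity parameter $\rho<1/L$. Below it, $O(\varepsilon^{-4})$ oracle calls suffice in any dimension, with constraints and unbounded variance. Above it, every randomized algorithm needs $(LD\delta/\varepsilon^2)^{\Omega(m)}$ calls in dimension $m$. This lower bound holds for unconstrained min-max problems with $\rho=0$, even when the oracle is noiseless and wrong by one fixed vector. For noiseless oracles we also give an upper bound of the same exponential form.

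## 1 Introduction

We study VIs written as the inclusion
$$\text{find } z^\star\in\mathbb R^m\ \text{ such that }\ 0\in(G+\partial r)(z^\star),\tag{1.1}$$
where $G$ is Lipschitz and $r$ is proper, closed and convex. The main example is $\min_x\max_y f(x,y)$, for which $G=(\nabla_xf,-\nabla_yf)$ and $r$ encodes the constraints. An algorithm can evaluate proximal maps of $r$, but it sees $G$ only through an oracle $\widetilde G$. Accuracy is measured by the residual
$$\operatorname{res}(z)=\operatorname{dist}\big(0,(G+\partial r)(z)\big).$$

**Variance and bias.** Alacaoglu and Kim [4] showed that, under the weak Minty condition, the variance of $\widetilde G$ may grow quadratically without affecting the complexity $\widetilde O(\varepsilon^{-4})$. They keep the assumption that $\widetilde G$ is unbiased, and their analysis treats the two kinds of error very differently. In [4, Lemma 3.3], which comes from [3], the variance of a resolvent estimate is multiplied by the squared step size. Its bias is multiplied by the step size and by the distance to the solution. They therefore use multilevel Monte Carlo to push this bias far below the target accuracy.

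We ask whether the sensitivity belongs to the proof or to the problem: *if the oracle itself is biased, what residual can still be reached?*

**What one might expect.** A bias of size $\delta$ changes the residual by at most $\delta$, so solutions of accuracy $\varepsilon\gg\delta$ can still be recognized. In smooth nonconvex minimization they can also be found, by gradient descent [1]. For monotone equations they can be found at the loss of a logarithm (Remark 4.2). We show that the Minty condition behaves differently. The smallest residual that can be reached efficiently is of order $\sqrt{LD\delta}$.

**Notation.** Norms are Euclidean or the induced operator norms. The letters $c,C$ denote positive absolute constants. In formal statements and proofs, $O(\cdot)$ hides only absolute constants.

### 1.1 Assumptions

The first assumption is the weak Minty condition of [13], in the constrained form used in [4]. The case $\rho=0$ is the Minty condition.

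**Assumption 1.1.** The operator $G$ is $L$-Lipschitz. For some $0\le\rho<1/L$, a solution $z^\star$ of (1.1) satisfies $\|z_0-z^\star\|\le D$ and
$$\langle u,z-z^\star\rangle\ge-\rho\|u\|^2\qquad\text{whenever }u\in(G+\partial r)(z).\tag{wMVI}$$

The second keeps the variance growth of [4] and lets the bias grow in the same way.

**Assumption 1.2.** Oracle calls use independent randomness, and for all $z$,
$$\|\mathbb E\widetilde G(z)-G(z)\|\le\delta_1\|z-z_0\|+\delta_0,\qquad \mathbb E\|\widetilde G(z)-\mathbb E\widetilde G(z)\|^2\le B^2\|z-z_0\|^2+\sigma^2 .$$

Algorithms know $z_0$ and the constants in both assumptions. Throughout, we write
$$\delta=\delta_0+\delta_1D,\qquad V^2=\sigma^2+B^2D^2,\qquad \kappa=\min\{1-\rho L,\tfrac12\},\qquad \Lambda=\frac{LD\delta}{\varepsilon^2}.$$

### 1.2 Contributions and Comparisons

The ratio $\Lambda$ decides whether the problem is tractable.

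- In Section 2 we give an algorithm that reaches residual $\varepsilon$ with a dimension-free number of calls, of order $\varepsilon^{-4}$, when $\Lambda\le c$ and $\varepsilon\le\sqrt\kappa LD$. The constant $c$ does not deteriorate as $\rho L\to1$.
- In Section 3 we prove that $\Lambda^{cm}$ calls are necessary when $\Lambda\ge C$, already for unconstrained min-max problems with $\rho=0$. This is our main result.
- In Section 4 we show that, for noiseless oracles and $\varepsilon\ge C\delta$, it is enough to make $(C+C\Lambda)^m$ calls, times a polynomial in $LD/\varepsilon$.

| Result | Problems | Bias | Oracle calls |
|---|---|---|---|
| [4, Thm. 3.1] | constrained, $\rho<1/L$ | none | $\widetilde O(\varepsilon^{-4})$ |
| Thm. 2.1 | constrained, $\rho<1/L$ | $\delta\le c\varepsilon^2/(LD)$ | $O(\varepsilon^{-4})$ |
| Thm. 3.1 | unconstrained min-max, $\rho=0$ | $\delta\ge C\varepsilon^2/(LD)$ | at least $\Lambda^{cm}$ |
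| Thm. 4.1 | constrained, $\rho<1/L$, no noise | $\delta\le c\varepsilon$ | $(C+C\Lambda)^m\,\widetilde O(\varepsilon^{-2})$ |

*Table 1: Complexity of reaching residual $\varepsilon$. The first two rows allow unbounded variance.*

**Discussion about Table 1.** Work following [4] has sharpened residual guarantees for monotone problems [2, 15]. For monotone VIs on bounded sets, biased oracles were analyzed in [16] under the gap criterion. With an exact oracle, Minty VIs can be solved in time polynomial in $m$ and $\log(1/\varepsilon)$ [6]. We know of no earlier result that locates the tolerable bias under a Minty-type condition. The closest analogue is the threshold for errors in function values in convex optimization [18].

**Earlier lower bounds.** Exponential query bounds for Brouwer fixed points go back to [14], and hardness at constant Euclidean accuracy to [19]. For min-max problems, hardness was proved with coupled constraints in [12] and on products of cubes in [8, 9]. These results do not impose a Minty condition. To locate our threshold up to a constant, we also need a min-max instance whose Euclidean size, smoothness and accuracy are all independent of the dimension. We construct one in Proposition 3.3. Section 3.1 identifies the ideas we borrow, and the proofs are in the appendices.

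## 2 Results with Small Bias

### 2.1 Algorithmic Ideas

Set $\eta=\max\{\rho,1/(2L)\}$, so that $\kappa=1-\eta L$. Let $\mathcal M=\eta(G+\partial r)$ and $J=(\mathrm{Id}+\mathcal M)^{-1}$. Condition (wMVI) gives
$$\langle v,z+v-z^\star\rangle\ge0\qquad\text{whenever }v\in\mathcal M(z).\tag{2.1}$$

The iteration of [3, 4] moves from $w$ toward $Jw$. Its margin of progress is $(1-\rho/\eta)\|w-Jw\|^2$, and oracle bias can displace $Jw$ by $\eta\delta/(1-\eta L)$. For every choice of $\eta$ between $\rho$ and $1/L$, the resulting bias tolerance vanishes as $\rho L\to1$.

We take an extragradient step [17] on $\mathrm{Id}-J$ instead. For $w'=(w+Jw)/2$, inequality (2.1) and the $\kappa$-strong monotonicity of $\mathrm{Id}+\mathcal M$ give
$$\langle w'-Jw',\,w-z^\star\rangle\ \ge\ \tfrac14\|w-Jw\|^2+\kappa\|Jw'-Jw\|^2 .\tag{2.2}$$
The first coefficient no longer depends on $\rho$.

To avoid amplifying the bias, we form the update direction from an exact subgradient and a fresh oracle sample, as in hybrid proximal methods [20]. The inner solver is Tseng's method [21] with averaging. Below, $\widehat G$ is the mean of $b$ oracle calls, drawn once at each query point.

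**Algorithm 1.** Set $w_1=z_0$. For $k=1,\dots,K$:

1. Compute $(\bar y_k,z_k,s_k)=\mathtt{Inner}(w_k)$ and set $w_k'=(w_k+\bar y_k)/2$.
2. Compute $(\bar y_k',z_k',s_k')=\mathtt{Inner}(w_k')$.
3. Let $w_{k+1}$ be the projection of $w_k-\tau\big(s_k'+\eta\widehat G(z_k')\big)$ onto the ball of radius $D$ around $z_0$.

Return $z^{\rm out}=z_{\hat k}$, with $\hat k$ uniform on $\{1,\dots,K\}$.

**Algorithm 2: $\mathtt{Inner}(w)$.** Write $\widehat F(x)=x+\eta\widehat G(x)-w$ and set $x_0=w$.

1. For $t=0,\dots,n-1$, compute
$$y_t=\operatorname{prox}_{\eta r/4}\big(x_t-\tfrac14\widehat F(x_t)\big),\qquad x_{t+1}=y_t-\tfrac14\big(\widehat F(y_t)-\widehat F(x_t)\big).$$
2. Return $(\bar y,z,s)$, where
$$\bar y=\frac1n\sum_{t<n}y_t,\qquad z=\operatorname{prox}_{\eta r/4}\big(\bar y-\tfrac14\widehat F(\bar y)\big),\qquad s=4(\bar y-z)-\widehat F(\bar y).$$

### 2.2 Complexity Analysis

**Theorem 2.1.** There is an absolute constant $a>0$ with the following property. Let Assumptions 1.1 and 1.2 hold, let $0<\varepsilon\le\sqrt\kappa LD$, and suppose that $\Lambda\le a$. Run Algorithm 1 with
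$$\tau=a\kappa,\qquad n=\Big\lceil\frac1{a\kappa}\Big\rceil,\qquad b=1+\Big\lfloor\frac{V^2}{a^2\kappa\varepsilon^2}\Big\rfloor,\qquad K=\Big\lceil\frac{L^2D^2}{a^2\kappa\varepsilon^2}\Big\rceil .$$
Then $\mathbb E[\operatorname{res}(z^{\rm out})^2]\le\varepsilon^2$, and the number of oracle calls is
$$O\Big(\frac{L^2D^2}{\kappa^2\varepsilon^2}+\frac{L^2D^2(\sigma^2+B^2D^2)}{\kappa^3\varepsilon^4}\Big).$$

**Remark 2.2.** Approaching $\rho=1/L$ increases the work, but for small $\varepsilon$ it does not reduce the tolerable bias. The number of calls is deterministic and has no logarithmic factors. Unlike the methods of [4], Algorithm 1 needs the bound $D$ and the target accuracy. We have not optimized the powers of $\kappa$.

The proof does not bound the distance from $\bar y$ to $Jw$, which can be as large as $\eta\delta/\kappa$. It shows that $\bar y$ satisfies the VI defining $Jw$ up to a small additive error. This weaker property is enough to preserve (2.2).

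## 3 Results with Large Bias

### 3.1 Ideas of the Construction

**A hidden Minty solution.** Suppose that a hard operator $H$ satisfies $\langle H(\zeta),\zeta\rangle\ge-C\varepsilon^2/L$. Add a variable $v$, attracted with strength $\mu$ toward a random point $v^\star$ at distance about $D$. Switch off the hard part near $v^\star$.

Away from $v^\star$, the attraction contributes about $\mu D^2$ to the Minty inequality. This repairs the violation once $\mu D^2\gtrsim\varepsilon^2/L$. However, a bias of size $\mu D$ erases all information about the direction of $v^\star$. The algorithm must then guess $v^\star$ or solve the hard problem. The two requirements meet at $\delta\asymp\varepsilon^2/(LD)$.

**A hard vector field.** We start from a field $p-T(p)$ that is small only near the end of a long random path. This is a smooth version of the tube constructions of [7, 14]. We arrange that $T=\sum_{l=1}^{18}\beta_l\nabla h_l$ for scalar functions $\beta_l,h_l$. The field would therefore be a gradient if the 18 coefficients could be treated as constants when differentiating.

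**A ratchet.** We use the maximizing player to achieve this. An idea of Bernasconi and Castiglioni [8] is to use a hard problem a second time, inside a term of the form
$$\langle u-T(u),w\rangle+\tfrac\nu2\|w\|^2.$$
At a stationary point of this term, $w\ne0$ unless $u$ solves the hard problem. Hence the derivative in $\nu$ is positive at every stationary point that an algorithm can find.

We move $\nu$ around a cycle and switch $T$ off while $\nu$ decreases. Two copies in opposite phases give a periodic function whose derivative in the phase is positive at all such points. Run at high frequency and small amplitude, this ratchet forces a scalar variable to track $\beta_l(p)$ while exerting almost no force on $p$. Only 18 ratchets are needed, so no constant depends on the dimension.

### 3.2 Complexity Analysis

An algorithm may be randomized, may query any points adaptively, and may return any point.

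**Theorem 3.1.** Let $m\ge500$, $\delta\le LD$ and $\Lambda\ge C$. For every algorithm that makes at most $\Lambda^{cm}$ oracle calls, there are

- an unconstrained $C^\infty$ min-max problem on $\mathbb R^m$ satisfying Assumption 1.1 with $\rho=0$, and
- a deterministic oracle satisfying Assumption 1.2,

such that $\Pr[\operatorname{res}(z^{\rm out})>\varepsilon]\ge9/10$. The error $\widetilde G(z)-G(z)$ is either a constant vector of norm at most $\delta_0$ or a linear function of $z-z_0$ of norm at most $\delta_1$.

Two other models of inexact information inherit this bound.

**Corollary 3.2.** Let $0<\alpha<1$ and $m\ge500$. For unconstrained min-max problems with $\rho=0$, reaching residual $\varepsilon$ with probability $1/2$ takes at least $2^{cm}$ calls in each of the following cases.

1. The oracle satisfies only $\|\widetilde G(z)-G(z)\|\le\alpha\|G(z)\|$, and $\varepsilon\le c\alpha LD$.
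2. Each answer is within total variation distance $\alpha$ of an unbiased oracle with the variance bound of Assumption 1.2, while $\sqrt\alpha(\sigma+BD)\le LD$ and $\varepsilon\le c\,\alpha^{1/4}\sqrt{LD(\sigma+BD)}$.

The intermediate min-max instance gives a statement about exact oracles.

**Proposition 3.3.** Consider functions $\frac12\|x\|^2-\frac12\|y\|^2+\psi(x,y)$ on $\mathbb R^m$, $m\ge500$, where $\psi$ is smooth and $|\psi|,\|\nabla\psi\|,\|\nabla^2\psi\|\le C$. Finding a point with gradient norm at most $c$, with probability $1/2$, takes at least $2^{cm}$ queries. This holds even if each query returns the value and all derivatives.

Every function in this class has a stationary point, by Brouwer's theorem.

## 4 Results in Fixed Dimension

### 4.1 Algorithmic Ideas

A proximal step of length $\eta\gg\rho$ has margin about $\eta\varepsilon^2$, while the bias costs about $\delta D$. Steps of length $\eta\asymp\Lambda/L$ therefore still make progress. When $\Lambda$ is large, their subproblems are not monotone. However, constant relative accuracy suffices, as in [20]. We obtain it by searching nets with $(C\eta L)^m$ points.

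### 4.2 Complexity Analysis

**Theorem 4.1.** Let Assumptions 1.1 and 1.2 hold with $\sigma=B=0$, and let $500\delta\le\varepsilon\le LD$. A deterministic algorithm finds $z$ with $\operatorname{res}(z)\le\varepsilon$ using at most
$$(C+C\Lambda)^m\,\frac{L^2D^2}{\varepsilon^2}\log\frac{2LD}\varepsilon$$
oracle calls.

**Remark 4.2.** Let $r=0$ and $\delta=\delta_0\le LD$, with no noise.

Accuracy $\varepsilon<\delta$ is impossible even for monotone problems on the line. The two operators obtained by clipping $L(z\pm D)$ to $[-\delta,\delta]$ share the oracle $\widetilde G=0$ and have no common $\varepsilon$-solution.

For monotone $G$, recursive regularization [5, 11] nearly attains this limit. Put $\lambda_j=2^j\delta/D$, $x_0=z_0$ and $x^\star_{-1}=z^\star$. Let $x_j^\star$ be the zero of $G+\sum_{i\le j}\lambda_i(\mathrm{Id}-x_i)$. Small forward steps give a point $x_{j+1}$ within $3\delta/\lambda_j$ of $x^\star_j$, using a number of calls polynomial in $LD/\delta$. Firm nonexpansiveness of resolvents gives
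$$\|x_j^\star-x_j\|\le\|x^\star_{j-1}-x_j\|\le6\delta/\lambda_j.$$
Summing geometric series, $\|x^\star_j-x_i\|=O(\delta/\lambda_i)$ for $i\le j$, and so $\|G(x_j^\star)\|=O((j+1)\delta)$. Stopping at the first $\lambda_j\ge L$ yields residual $O(\delta\log(2LD/\delta))$. Thus Theorem 3.1 separates the Minty condition from monotonicity.

## 5 Conclusions

Under the weak Minty condition, quadratic growth of the variance is harmless, but bias imposes a computational limit of order $\sqrt{LD\delta}$ on the residual. Points with much smaller residual exist and can be recognized, yet finding them takes exponentially many calls. The sensitivity to bias seen in [4] is therefore a property of the problem class.

We have not determined the threshold for $\varepsilon>\sqrt\kappa LD$, a range that matters only when $\rho L$ is close to $1$. The optimal constant in the exponent of $\Lambda^{\Theta(m)}$ also remains open.

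## A Proofs for Section 2

In all appendices we take $L=1$, after dividing $G$, $r$, the oracle and $\varepsilon$ by $L$. Auxiliary symbols are local to each appendix.

Consider a call $\mathtt{Inner}(w)$. The map $F(x)=x+\eta G(x)-w$ is $2$-Lipschitz and $\kappa$-strongly monotone. Let $\xi_t,\xi_t',\bar\xi$ be the values of $\widehat F-F$ at $x_t,y_t,\bar y$. Define
$$\mathcal E=\|\bar\xi\|^2+\frac1n\sum_{t<n}\big(\|\xi_t\|^2+\|\xi'_t\|^2\big),\qquad \Delta=\frac4n\|w-\bar y\|^2+\frac2\kappa\mathcal E,\qquad v=\eta G(z)+s .$$
Since $s\in\eta\partial r(z)$, we have $v\in\mathcal M(z)$.

**Lemma A.1.** If $n\ge16/\kappa$, the following hold for every realization of the errors.

1. $\langle x+u-w,x-\bar y\rangle\ge\frac\kappa2\|x-\bar y\|^2-\Delta$ whenever $u\in\mathcal M(x)$.
2. $\|z-\bar y\|^2\le2\Delta$ and $\|z+v-w\|^2\le81\Delta$.
3. $\frac\kappa n\sum_{t<n}\big(\|x_t-\bar y\|^2+\|y_t-\bar y\|^2\big)\le8\Delta$.

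*Proof.* The vector $g=x+u-w$ lies in $(F+\eta\partial r)(x)$. The updates show that $4(x_t-x_{t+1})-\xi'_t$ lies in $(F+\eta\partial r)(y_t)$. By strong monotonicity,
$$
\begin{aligned}
\langle g,y_t-x\rangle+\kappa\|y_t-x\|^2\le{}&2\big(\|x_t-x\|^2-\|x_{t+1}-x\|^2\big)\\
&+2\big(\|x_{t+1}-y_t\|^2-\|x_t-y_t\|^2\big)-\langle\xi'_t,y_t-x\rangle .
\end{aligned}
$$
Lipschitz continuity and Young's inequality give
$$\|x_{t+1}-y_t\|^2\le\tfrac12\|x_t-y_t\|^2+\tfrac14\big(\|\xi_t\|^2+\|\xi_t'\|^2\big),\qquad |\langle\xi_t',y_t-x\rangle|\le\tfrac\kappa4\|y_t-x\|^2+\tfrac1\kappa\|\xi'_t\|^2 .$$
Insert these bounds, average over $t$, and use $\frac2n\|w-x\|^2\le\frac4n\|w-\bar y\|^2+\frac\kappa4\|x-\bar y\|^2$. We obtain
$$\langle g,x-\bar y\rangle\ge\frac\kappa2\|x-\bar y\|^2+Q-\Delta,\qquad Q=\frac1n\sum_{t<n}\Big(\frac{3\kappa}4\|y_t-\bar y\|^2+\|x_t-y_t\|^2\Big).\tag{A.1}$$
This proves part 1.

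Now take $(x,u)=(z,v)$. Then $g=F(z)-F(\bar y)-\bar\xi-4(z-\bar y)$, so
$$\langle g,z-\bar y\rangle\le-\|z-\bar y\|^2+\tfrac14\|\bar\xi\|^2.$$
As $\|\bar\xi\|^2\le\Delta/4$, inequality (A.1) gives $\|z-\bar y\|^2+Q\le2\Delta$. Part 2 follows from $\|g\|\le6\|z-\bar y\|+\|\bar\xi\|\le9\sqrt\Delta$. The left side of part 3 is at most $4Q$. ∎

*Proof of Theorem 2.1.* Take $a\le1/16$. Fix an outer iteration and drop its index. Primes refer to the second call of $\mathtt{Inner}$. Set
$$\widetilde w=z'+v',\qquad P=\tfrac14\|w-\bar y\|^2+\tfrac\kappa2\|z'-\bar y\|^2,\qquad U=\varepsilon^2+P+\Delta+\Delta' .$$
All iterates have finite second moments, by induction, so $\mathbb EU<\infty$.

*Progress.* By (2.1) and $v'=\widetilde w-z'$,
$$\langle v',w-z^\star\rangle\ge\langle v',w-\widetilde w\rangle=\langle\widetilde w-\bar y,w-\widetilde w\rangle+\langle z'+v'-w,z'-\bar y\rangle .$$
The first term on the right equals $\frac14\|w-\bar y\|^2-\|\widetilde w-w'\|^2$. Apply Lemma A.1(2) to the second call and Lemma A.1(1) to the first. This gives
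$$\langle v',w-z^\star\rangle\ge P-\Delta-81\Delta'.\tag{A.2}$$

*Oracle errors.* Since $\|w-z_0\|\le D$, the bias at a query point $x$ is at most $\delta(1+\|x-w\|/D)$. The variance of one sample is at most $V^2(1+\|x-w\|/D)^2$. We also have $\delta\le a\varepsilon^2/D$, $V^2/b\le a^2\kappa\varepsilon^2$ and $\varepsilon^2\le\kappa D^2$. Conditionally on the past, it follows that
$$\mathbb E\|\widehat G(x)-G(x)\|^2\le4a^2\kappa\big(\varepsilon^2+\kappa\|x-w\|^2\big),\tag{A.3}$$
$$2D\|\mathbb E\widehat G(x)-G(x)\|\le3a\big(\varepsilon^2+\kappa\|x-w\|^2\big).\tag{A.4}$$

By Lemma A.1(2) and the triangle inequality, $\kappa\|x-w\|^2=O(U)$ for each $x\in\{\bar y,w',z',\bar y',\widetilde w\}$. By Lemma A.1(3), the same bound holds on average over the inner iterates of either call. Write $\zeta=\eta(\widehat G(z')-G(z'))$ for the error in step 3. Then (A.3) and $1/n\le a\kappa$ give
$$\mathbb E\big[\mathcal E+\mathcal E'+\|\zeta\|^2\big]=O(a^2\kappa)\,\mathbb EU,\qquad \mathbb E[\Delta+\Delta']=O(a)\,\mathbb EU .$$
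For small $a$, we conclude that $\mathbb EU\le2(\varepsilon^2+\mathbb EP)$.

*The outer recursion.* We have $\tau\|v'\|^2=a\kappa\|\widetilde w-z'\|^2=O(aU)$. Since $\|w-z^\star\|\le2D$, inequality (A.4) gives $|\mathbb E\langle\zeta,w-z^\star\rangle|=O(a)\mathbb EU$. The projection does not increase the distance to $z^\star$. Hence (A.2) yields, for small $a$,
$$
\begin{aligned}
\mathbb E\|w_{k+1}-z^\star\|^2-\mathbb E\|w_k-z^\star\|^2&\le-2\tau\,\mathbb EP_k+O(a\tau)\,\mathbb EU_k\\
&\le-\tau\,\mathbb EP_k+O(a\tau\varepsilon^2).
\end{aligned}
$$
Summing and using $\tau K\ge D^2/(a\varepsilon^2)$ gives $\frac1K\sum_k\mathbb EP_k=O(a\varepsilon^2)$.

Finally, $\eta\ge1/2$ and Lemma A.1(2) imply $\operatorname{res}(z_k)^2\le4\|v_k\|^2=O(P_k+\Delta_k)$. Thus $\mathbb E[\operatorname{res}(z^{\rm out})^2]=O(a\varepsilon^2)$, which is at most $\varepsilon^2$ for small $a$. The number of calls is $K(4n+3)b$. ∎

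## B Proofs for Section 3

Fix a nondecreasing $C^\infty$ function $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. In any dimension, put
$$\chi_R(x)=\phi\big((4-\|x\|^2/R^2)/3\big).$$
This cutoff equals $1$ for $\|x\|\le R$ and $0$ for $\|x\|\ge2R$. Its gradient is $O(R^{-1})$ and its Hessian is $O(R^{-2})$.

The construction has integer parameters $n\ge2$ and $N$, and a radius $0<\theta\le\theta_0$. Here $\theta_0$ is a sufficiently small absolute constant. If $e$ is uniform on the unit sphere of $\mathbb R^n$, then for every $x$ and $t>0$,
$$\Pr[\|e-x\|\le t]\le t^{n-1}.\tag{B.1}$$
Indeed, the cap in question lies on the boundary of a convex subset of a ball of radius $t$. Its area is therefore at most that of a sphere of radius $t$.

### B.1 The hidden path

Split $\mathbb R^{3n}$ into three orthogonal blocks of dimension $n$. Let $p^{(j)}$ be the component of $p$ in block $j\bmod3$. For $j\ge1$, draw $e_j$ independently and uniformly from the unit sphere of block $j\bmod 3$. Put $e_j=0$ for $j\le0$. Let $\mathcal S$ be the event that $\|e_i-e_j\|\ge8\theta$ for all $1\le i<j\le N$.

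Define the path
$$\gamma(t)=\sum_{j\ge1}\omega(t-j)e_j,\qquad\omega(t)=\phi(t+1)-\phi(t-2).$$
For $t\in[k,k+1]$ with $k$ an integer, two blocks of $\gamma(t)$ equal $e_{k-1}$ and $e_k$. The third lies on the segment from $e_{k-2}$ to $e_{k+1}$. Thus $\|\gamma\|\le\sqrt3$, and $\gamma(t)=0$ for $t\le0$.

For $0\le j\le N$, define
$$b_j(p)=\chi_2(p)\,\chi_\theta(p^{(j-1)}-e_{j-1})\,\chi_\theta(p^{(j)}-e_j),\qquad\Sigma=\sum_jb_j .$$
Where $\Sigma>0$, set
$$s=\frac1\Sigma\sum_jj\,b_j,\qquad t=s-3+6\phi(4\Sigma-2),\qquad T=\phi(4\Sigma-1)\,\gamma(t).$$
For $j\ge1$ and $1\le l\le18$, also set
$$\alpha_j=\phi(4\Sigma-1)\,\omega(t-j),\qquad \pi_j=\phi(8\Sigma-1)\,\chi_6(s-j),$$
$$\beta_l=\sum_{j\equiv l\ (\mathrm{mod}\ 18)}\alpha_j,\qquad h_l(p)=\sum_{j\equiv l\ (\mathrm{mod}\ 18)}\pi_j(p)\langle e_j,p\rangle .$$
Extend $T,\alpha_j,\pi_j$ by zero where $\Sigma=0$. Then $T,\beta_l,h_l$ are smooth and vanish for $\|p\|\ge4$. They satisfy $\|T\|\le\sqrt3$, $0\le\beta_l\le1$ and $|h_l|\le8$.

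Let $\operatorname{ind}(p)$ be the largest $j\in\{1,\dots,N\}$ with $\|p^{(j)}-e_j\|\le2\theta$, or $0$ if there is none.

**Lemma B.1.**

1. $T=\sum_{l=1}^{18}\beta_l\nabla h_l$.
2. For $0\le k\le N$, build $T,\beta_l,h_l$ using only $b_0,\dots,b_k$. These versions depend only on $e_1,\dots,e_{k+12}$. They agree with the originals near every $p$ with $\operatorname{ind}(p)\le k$.
3. On $\mathcal S$, the first derivatives of $T,\beta_l,h_l$ are $O(\theta^{-1})$, and their second derivatives are $O(\theta^{-2})$.
4. On $\mathcal S$, if $\operatorname{ind}(p)\le N-3$, then $\|p-T(p)\|>\theta$.

*Proof.* If $\alpha_j(p)\ne0$, then $\Sigma>1/4$ and $|s-j|<6$. Near $p$ we then have $\pi_j=1$, and $\pi_i=0$ for $|i-j|\ge18$. Hence $\nabla h_l(p)=e_j$ for $l\equiv j$. Since $T=\sum_j\alpha_je_j$, part 1 follows.

For part 2, the truncated construction has $s\le k$, so $\alpha_j$ and $\pi_j$ vanish for $j\ge k+12$. Moreover, $b_j$ vanishes near $p$ whenever $j>\operatorname{ind}(p)$.

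Now assume $\mathcal S$. Any two pairs of consecutive indices share a block. If $j\ge i+2$, a common point of the supports of $b_i$ and $b_j$ would give indices $i'<j'$, with $1\le j'\le N$, such that $\|e_{i'}-e_{j'}\|\le4\theta$. This is impossible. Thus, near any point, at most two functions $b_j,b_{j+1}$ are nonzero, and $s=j+b_{j+1}/\Sigma$. Part 3 follows from the chain rule, because all the functions vanish where $\Sigma\le1/8$.

For part 4, suppose that $\|p-T(p)\|\le\theta$.

*Case $\Sigma\ge1/2$.* Here $T(p)=\gamma(t)$ and $t\le s+3\le N$. For $k=\max\{\lfloor t\rfloor,0\}$, closeness to $\gamma(t)$ gives $b_k(p)=1$. So $\Sigma\ge1$, which gives $t=s+3$ and $k>s+2$. But $b_k(p)\ne0$ implies $|k-s|\le1$, a contradiction.

*Case $\Sigma<1/2$.* If $T(p)=0$, then $\|p\|\le\theta$ and $b_0(p)=1$, a contradiction. Hence $T(p)=\lambda\gamma(s-3)$ with $0<\lambda\le1$ and $s>3$. Put $j=\lceil s\rceil$ and $k=\lfloor s-3\rfloor$, so that $b_j(p)\neq0$ and $k\le j-3$.

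Choose $i'\in\{k-1,k\}$ and $j'\in\{j-1,j\}$ in the same block. In that block, $T(p)$ equals $\lambda e_{i'}$ and $p$ is within $2\theta$ of the unit vector $e_{j'}$. Thus $\|\lambda e_{i'}-e_{j'}\|\le3\theta$. It follows that $e_{i'}\neq0$, $1-\lambda\le3\theta$ and $\|e_{i'}-e_{j'}\|\le6\theta$. This contradicts $\mathcal S$. ∎

### B.2 The ratchet

For $\lambda\in[0,1]$, $\nu\in\mathbb R$ and $u,w\in\mathbb R^{3n}$, let
$$g(\lambda,\nu;u,w)=\langle u,w\rangle-\lambda\chi_1(w)\langle T(u),w\rangle+\frac\nu2\chi_2(w)\|w\|^2 .$$
Define smooth $4$-periodic functions $a$ and $M$, with $a$ even and $M$ odd, by setting for $0\le t\le2$
$$a(t)=\phi(6-4t),\qquad M(t)=\big[t+(\theta^{-3}-t)\phi(4t-4)\big]\phi(7-4t).$$
We use the following properties.

- On $[-1,1]$, we have $a(t)=1$ and $M(t)=t$.
- Wherever $a'\ne0$, we have $|M|=\theta^{-3}$.
- Wherever $M'<0$, we have $a=0$.
- The first two derivatives of $a$ are $O(1)$, and those of $M$ are $O(\theta^{-3})$.

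For $\alpha\in[0,1]$ and $\zeta=(u_0,w_0,u_1,w_1)$, the ratchet is
$$R(t,\alpha;\zeta)=\sum_{i=0}^1g\big(\alpha\,a(t+2i),\,M(t+2i);\,u_i,w_i\big).$$
It satisfies $|\partial_\alpha R|\le4\sqrt3$ everywhere.

**Lemma B.2.** Assume $\mathcal S$. Suppose that $\|\nabla_\zeta R\|\le\theta^3$ and $\operatorname{ind}(u_0),\operatorname{ind}(u_1)\le N-3$. If $\alpha=0$, then $\partial_tR=O(\theta^3)$. If $\alpha=1$, then $\partial_tR\ge\theta^2/10$.

*Proof.* Consider either copy of $g$. We have
$$\nabla_ug=w-\lambda\chi_1(w)\nabla T(u)^\top w.$$
If $\|w\|\ge2$, this equals $w$, contrary to the hypothesis. So $\|w\|<2$, and consequently
$$\partial_\nu g=\tfrac12\|w\|^2,\qquad\nabla_wg=u-\lambda\nabla_w\big(\chi_1(w)\langle T(u),w\rangle\big)+\nu w .$$
These formulas give three facts.

(i) If $\lambda=0$, then $\|w\|\le\theta^3$.

(ii) We have $|\nu\,\partial_\lambda g|=O(1)$. Indeed, if $\|u\|\ge4$, then $T(u)=0$ and $\partial_\lambda g=0$. Otherwise the formula for $\nabla_wg$ gives $|\nu|\|w\|=O(1)$, and $|\partial_\lambda g|\le\sqrt3\|w\|$.

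(iii) If $\lambda=1$ and $|\nu|\le1$, then $\|w\|\ge\theta/2$. Indeed, for $\|w\|<1$ we have $\nabla_wg=u-T(u)+\nu w$, and Lemma B.1(4) applies.

With $t_i=t+2i$, copy $i$ contributes
$$\alpha\,a'(t_i)\,\partial_\lambda g+\tfrac12M'(t_i)\|w_i\|^2$$
to $\partial_tR$. The first term is $O(\theta^3)$ by (ii). If $\alpha=0$ or $M'(t_i)<0$, the second term is $O(\theta^3)$ by (i). This proves the first claim and shows that each contribution is at least $-O(\theta^3)$.

One of $t_0,t_1$ lies in $[-1,1]$ modulo $4$. When $\alpha=1$, that copy contributes at least $\theta^2/8$ by (iii). The second claim follows for small $\theta_0$. ∎

### B.3 The saddle function

Take variables $p\in\mathbb R^{3n}$, $q\in\mathbb R^{18}$ and $\zeta_1,\dots,\zeta_{18}\in\mathbb R^{12n}$. For an absolute constant $A$ chosen below, set
$$f=\frac12\|p\|^2+\sum_{l=1}^{18}\Big[\frac12(q_l-A)^2-q_l\chi_2(q_l)h_l(p)+\theta^6R\Big(\frac{q_l}{\theta^9},\ \phi\Big(\frac{q_l-\beta_l(p)}{\theta^3}\Big);\ \zeta_l\Big)\Big].$$
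We call $p$ and the 36 vectors $u_i$ contained in $\zeta_1,\dots,\zeta_{18}$ the *probes* of a point.

**Lemma B.3.** On $\mathcal S$, we have $\|\nabla f\|>\theta^9$ at every point whose probes all have index at most $N-3$.

*Proof.* Suppose that $\|\nabla f\|\le\theta^9$. Then Lemma B.2 applies to all 18 ratchets. Differentiating gives
$$\partial_{q_l}f=q_l-A+\theta^{-3}\partial_tR+O(1),$$
with an implicit constant independent of $A$.

If $q_l\le\beta_l(p)$, then $\alpha=0$ and $q_l\le1$. So $\partial_{q_l}f\le-A+O(1)\le-1$, once $A$ is large enough.

If $q_l\ge\beta_l(p)+\theta^3$, then $\alpha=1$ and $q_l\ge0$. So $\partial_{q_l}f\ge1/(10\theta)-A-O(1)\ge1$, once $\theta_0$ is small enough.

Both cases are excluded. Hence $0<q_l-\beta_l(p)<\theta^3$ and $\chi_2(q_l)=1$ for all $l$. Parts 1 and 3 of Lemma B.1, and the bound on $\partial_\alpha R$, now give
$$\nabla_pf=p-\sum_lq_l\nabla h_l(p)+O(\theta^2)=p-T(p)+O(\theta^2).$$
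By Lemma B.1(4), this vector has norm at least $\theta/2$, a contradiction. ∎

We now assign the variables to the two players. Let $x$ collect $p$, the numbers $q_l-A$, and the vectors $\theta^3(u+w)/\sqrt2$ for all 36 pairs $(u,w)$. Let $y$ collect the vectors $\theta^3(u-w)/\sqrt2$. Then
$$f=\tfrac12\|x\|^2-\tfrac12\|y\|^2+\psi(x,y)\qquad\text{on }\mathbb R^{219n+18}.$$
This change of variables does not decrease gradient norms, so Lemma B.3 still holds.

On $\mathcal S$, the function $\psi$ is built from a bounded number of factors whose values and first two derivatives are bounded by fixed powers of $1/\theta$. Hence there is an absolute constant $k_0\ge1$ such that
$$|\psi|,\ \|\nabla\psi\|,\ \|\nabla^2\psi\|\ \le\ \Gamma:=\theta^{-k_0}.\tag{B.2}$$

### B.4 Proof of Theorem 3.1

Set
$$n=\Big\lfloor\frac{m-19}{220}\Big\rfloor,\qquad\theta=\Lambda^{-1/(3k_0+21)},\qquad\mu=\frac{\delta}{8D},\qquad\varsigma=4\Gamma\theta^{-9}\varepsilon .$$
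Then $n\ge2$ and $\mu\le1/8$, and $\theta\le\theta_0$ when $\Lambda\ge C$. These choices give
$$\Gamma\varsigma^2=128\,\theta^3\mu D^2.\tag{B.3}$$

*The instance.* Add a minimization variable $v=(v',v_0)\in\mathbb R^n\times\mathbb R$. To reach dimension $m$, pad $x$ with coordinates on which $\psi$ does not depend. Draw a further independent uniform unit vector $e_\star\in\mathbb R^n$ and put $v^\star=\frac D2(e_\star,1)$.

Let $\ell(v)=D/2$ if $\delta_0\ge\delta/2$, and let $\ell(v)=v_0$ otherwise. Define
$$Q(v)=\frac\mu2\|v'-\ell(v)e_\star\|^2+\frac\mu2\Big(v_0-\frac D2\Big)^2,\qquad\vartheta(v)=1-\chi_{\theta D/2}(v-v^\star).$$
In both cases $Q$ is a quadratic minimized at $v^\star$, with Hessian eigenvalues in $[\mu/3,3\mu]$. The objective is
$$\Phi(v,x,y)=Q(v)+\frac1{4\Gamma}\Big[\frac12\|x\|^2-\frac12\|y\|^2+\varsigma^2\vartheta(v)\,\psi\Big(\frac x\varsigma,\frac y\varsigma\Big)\Big].$$
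Let $G=(\nabla_v\Phi,\nabla_x\Phi,-\nabla_y\Phi)$, $z_0=0$ and $z^\star=(v^\star,0,0)$. Then $G(z^\star)=0$ and $\|z^\star\|\le D$.

*Assumption 1.1 holds on $\mathcal S$.* By (B.3), we have $\varsigma/(\theta D)=O(\sqrt\theta)$. Therefore (B.2) gives
$$\|\nabla^2\Phi\|\le\frac38+\frac{1+\Gamma(1+O(\sqrt\theta))}{4\Gamma}\le1 .$$
Write $d=\|(x,y)\|$. If $\|v-v^\star\|\le\theta D/2$, then $\vartheta$ and its gradient vanish, and $\langle G(z),z-z^\star\rangle\ge0$. Otherwise, use $\langle\nabla\vartheta,v-v^\star\rangle=O(1)$ to get
$$\langle G(z),z-z^\star\rangle\ge\frac{\mu\theta^2D^2}{12}+\frac{d^2-\varsigma\Gamma d-O(\varsigma^2\Gamma)}{4\Gamma}\ge\frac{\mu\theta^2D^2}{12}-O(\Gamma\varsigma^2).$$
This is nonnegative by (B.3), for small $\theta_0$. So (wMVI) holds with $\rho=0$.

*The oracle.* Let $\widetilde G$ be the exact min-max operator of
$$\widetilde\Phi=\Phi+\mu\,\ell(v)\langle v',e_\star\rangle .$$
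If $\ell=D/2$, the error is a constant vector of norm $\delta/16\le\delta_0$. If $\ell=v_0$, it is a linear map of norm $\mu\le\delta_1$. In both cases the added term cancels the dependence of $Q$ on $e_\star$. Thus $\widetilde\Phi$ depends on $e_\star$ only through $\vartheta$.

*Counting queries.* We use the standard progress argument for random chains, as in [10]. Suppose that the algorithm makes at most $\theta^{-n/10}$ calls, and fix its random seed. Count its output as one more query, so that there are at most $I=\lfloor\theta^{-n/10}\rfloor+1$ queries. Take $N=12I$.

Let $\widetilde\Phi_k$ be obtained from $\widetilde\Phi$ by replacing $\vartheta$ with $1$ and using only $b_0,\dots,b_{12(k-1)}$. By Lemma B.1(2), it depends only on $e_1,\dots,e_{12k}$. Consider the simulated run in which query $k$ is answered using $\widetilde\Phi_k$. In this run, query $k$ is a function of $e_1,\dots,e_{12(k-1)}$.

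Call query $k$ *ordinary* if $\|v-v^\star\|>\theta D$ and all 37 probes of $(x,y)/\varsigma$ have index at most $12(k-1)$. By independence and (B.1), it fails to be ordinary with probability at most $(37N+1)(2\theta)^{n-1}$. Also, $\mathcal S$ fails with probability at most $N^2(8\theta)^{n-1}$. For $\theta\le1/64$ we have $(8\theta)^{n-1}\le\theta^{n/4}$. So the probability that any of these failures occurs is
$$O(I^2\theta^{n/4})=O(\theta^{n/20})\le1/10 .$$

Near an ordinary query $k$, the functions $\widetilde\Phi_k$ and $\widetilde\Phi$ coincide. If no failure occurs, induction shows that the real and simulated runs are identical. At every query, including the output, Lemma B.3 then gives
$$\|G(z)\|\ge\frac\varsigma{4\Gamma}\Big\|\nabla f\Big(\frac x\varsigma,\frac y\varsigma\Big)\Big\|>\frac{\varsigma\theta^9}{4\Gamma}=\varepsilon.\tag{B.4}$$

Average over the seed and apply Fubini's theorem. Some fixed instance in $\mathcal S$ satisfies (B.4) at all queries with probability at least $9/10$. Finally, $\theta^{-n/10}\ge\Lambda^{cm}$. ∎

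*Proof of Proposition 3.3.* Take $\theta=\theta_0$ and repeat the query argument for $f$ alone, without $v$. The bounds in (B.2) and Lemma B.3 are now absolute constants. The real and simulated functions agree in a neighborhood of each ordinary query, so their values and all their derivatives agree there. ∎

*Proof of Corollary 3.2.* For part 1, apply Theorem 3.1 with $\delta_0=\alpha\varepsilon$ and $\delta_1=0$, so that $\Lambda=\alpha LD/\varepsilon$. Change the oracle to return $G(z)$ wherever $\|G(z)\|\le\varepsilon$. Its relative error is then at most $\alpha$. The change does not affect runs on which (B.4) holds at every query.

For part 2, take $\delta_0=\sqrt\alpha\,\sigma$ and $\delta_1=\sqrt\alpha\,B$, and let $E=\widetilde G-G$. Consider the oracle that returns $G+E$ with probability $1-\alpha$, and $G-\frac{1-\alpha}\alpha E$ otherwise. It is unbiased, and its variance is at most
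$$\|E(z)\|^2/\alpha\le B^2\|z-z_0\|^2+\sigma^2.$$
Its total variation distance from $\widetilde G$ is at most $\alpha$. ∎

## C Proofs for Section 4

Recall that $L=1$ and $\rho<1$.

**Lemma C.1.** Under Assumption 1.1, for every $w$ and every $\eta>0$, there are $z$ and $u\in(G+\partial r)(z)$ with $z+\eta u=w$.

*Proof.* Let $\iota_R$ be the indicator function of the ball of radius $R$ around $z^\star$. Apply Brouwer's theorem on this ball to
$$z\mapsto\operatorname{prox}_{r+\iota_R}\big(z-G(z)-(z-w)/\eta\big).$$
The subdifferential sum rule applies, since $z^\star\in\operatorname{dom}r$ is interior to the ball. We obtain $z$, $u\in(G+\partial r)(z)$ and $\lambda\ge0$ such that
$$u=-(\lambda+1/\eta)(z-z^\star)+(w-z^\star)/\eta,$$
where $\lambda=0$ unless $\|z-z^\star\|=R$. If $\lambda=0$ for some $R$, we are done.

Otherwise put $t=\lambda+1/\eta$ and let $R\to\infty$. Lipschitz continuity of $G$ and monotonicity of $\partial r$ give $\langle u,z-z^\star\rangle\ge-R^2$, so $t\le1+o(1)$. Condition (wMVI) gives $t(1-\rho t)\le o(1)$. These inequalities contradict $t\ge1/\eta$ and $\rho<1$. ∎

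*Proof of Theorem 4.1.* Set $\eta=10+400\Lambda$. For $x\in\mathbb R^m$, define
$$z(x)=\operatorname{prox}_r(x),\qquad u(x)=G(z(x))+x-z(x)\in(G+\partial r)(z(x)).$$
These maps are $1$-Lipschitz and $2$-Lipschitz, respectively. We query only points $z(x)$ within $5D$ of $z_0$. One call then gives $\widehat u$ with $\|\widehat u-u(x)\|\le5\delta\le\varepsilon/100$.

The algorithm maintains a center $w$ in the ball of radius $D$ around $z_0$, starting from $z_0$. Call $x$ *good* if
$$\|\widehat u\|\le\varepsilon/2\qquad\text{or}\qquad\|z(x)+\eta\widehat u-w\|\le\tfrac\eta4\|\widehat u\| .$$

*Finding a good point.* Take $(z_\circ,u_\circ)$ from Lemma C.1. Condition (wMVI) gives $(\eta-1)\|u_\circ\|\le2D$, so $\|z_\circ-w\|\le3D$. Put
$$x_\circ=z_\circ+u_\circ-G(z_\circ),\qquad h=\max\{\|u_\circ\|,\varepsilon/4\}\le D.$$
Then $z(x_\circ)=z_\circ$, $u(x_\circ)=u_\circ$, and $\|x_\circ-(w-\widetilde G(w))\|\le3\eta h$.

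Let $\|x-x_\circ\|\le h/20$. Then $\|z(x)-z_0\|\le5D$ and $\|\widehat u-u_\circ\|\le0.14h$. If $h=\varepsilon/4$, the first condition for being good holds. Otherwise,
$$\|z(x)+\eta\widehat u-w\|\le0.145\,\eta h\le\tfrac\eta4\|\widehat u\|,$$
so the second holds.

It therefore suffices to search, for each $h'=2^j\varepsilon/4\le D$ with $j\ge0$, an $(h'/20)$-net of the ball of radius $6\eta h'$ around $w-\widetilde G(w)$. There are $O(\log(2D/\varepsilon))$ nets, and each can be chosen with at most $(1+240\eta)^m$ points.

*Using a good point.* If $\|\widehat u\|\le\varepsilon/2$, return $z(x)$, whose residual is at most $\varepsilon$. Otherwise, (wMVI) and the second condition give
$$\langle\widehat u,w-z^\star\rangle\ge\frac{3\eta}4\|\widehat u\|^2-\|u(x)\|^2-10\delta D-\frac{25}4\delta\eta\|\widehat u\|.$$
The three subtracted terms are at most $\frac19$, $\frac1{10}$ and $\frac1{40}$ times $\eta\|\widehat u\|^2$, respectively. Hence $\langle\widehat u,w-z^\star\rangle\ge\frac\eta2\|\widehat u\|^2$.

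Replace $w$ by the projection of $w-\frac\eta2\widehat u$ onto the ball. This decreases $\|w-z^\star\|^2$ by at least $\eta^2\|\widehat u\|^2/4\ge\varepsilon^2$. There can be at most $D^2/\varepsilon^2$ such updates. Multiplying by the cost of one search proves the theorem. ∎
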